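# Convergent Gram Fields Force the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum limits for point cloud features are usually proved by assuming that the data lie on a manifold. For the Gram fields underlying neural point-forms, we show that the implication can be reversed. Sample from an arbitrary probability measure on $\mathbb R^D$ and fix any form degree $k$. Almost everywhere that the $k$-th Gram field has a nonzero limit, the measure is carried by countably many $C^1$ submanifolds, and the limit is their Gram field. A single scalar already forces flatness: if the trace of the $k$-th Gram field has a nonzero limit, then that limit is a binomial coefficient $\binom dk$ and all tangent measures are $d$-planes. No dimension, density or doubling assumption is made. For $k=1$ this recovers a theorem of Preiss. For $k\ge2$ it extends the Marstrand–Preiss theory to a nonlinear equation.

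## 1 Introduction

A geometric feature of a point cloud is typically justified in two steps. One posits an underlying manifold, and then proves that the feature converges to a Riemannian quantity. Trentini et al. [1] do this for *neural point-forms*, which compare ambient $k$-forms through the $k$-th *Gram field* of a discrete carré du champ. Their argument builds on [2, 3], and later work on discrete forms [4, 5] also starts from a manifold.

A Gram field, however, can be computed from any sample, including one drawn from a fractal. This suggests the converse question. *If the Gram field has a continuum limit, must there be a manifold?*

For the trace in degree one, the question belongs to classical geometric measure theory. This trace is the logarithmic derivative of a Gaussian-smoothed mass, so by Karamata's theorem its convergence makes $r\mapsto\mu(B(p,r))$ regularly varying. The theory of Marstrand [6] and Preiss [7] then gives an integer dimension and flat tangent measures; see [8, 9] for expositions and simplifications. Recent work treats densities with respect to ellipsoids [10] and revisits Preiss's theorem through Gaussian rigidity [11]. Measures with *unique* tangent measures are known to be flat [12], and related self-similarity conditions decompose doubling measures into rectifiable pieces [13].

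These results do not apply in degree $k\ge2$. The trace of the $k$-th Gram field is a polynomial of degree $k$ in the local covariance. Keeping it fixed allows one eigenvalue to grow while others shrink, so it gives no evident control on the mass of balls. In particular, tangent measures are not known in advance to be uniform, which is the starting point of Preiss's argument. To our knowledge, no converse was known in these degrees.

**Contributions.** We prove the following for arbitrary measures and every degree.

1. A nonzero limit of the trace of a Gram field forces flat tangent measures (Theorem 1).
2. A nonzero limit of the field itself forces $C^1$ manifolds (Theorem 2).
3. Both statements transfer to variable-bandwidth point cloud estimators (Theorem 3).

## 2 Background on Gram fields

**Gram fields of measures.** Put $\phi_t(y)=e^{-|y|^2/2t}$. For a measure $\mu$ on $\mathbb R^D$, define

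$$Z_t(p)=\int\phi_t(y-p)\,d\mu(y),\qquad G_t(p)=\frac1{tZ_t(p)}\int(y-p)(y-p)^\top\phi_t(y-p)\,d\mu(y).$$

We add a superscript when the measure is ambiguous. Up to normalization, $G_t$ is a multiscale covariance field in the sense of [14]. Differentiation gives

$$G_t=I+t\,\nabla^2Z_t/Z_t,\qquad \operatorname{tr}G_t=2t\,\partial_t\log Z_t.\tag{1}$$

The *$k$-th Gram field* $G_t^{(k)}$ is the matrix of $k\times k$ minors of $G_t$. For a $C^1$ submanifold $M$, the field $G_M^{(k)}(p)$ is the matrix of $k\times k$ minors of the orthogonal projection onto $T_pM$.

**Form energy.** The trace $\operatorname{tr}G^{(k)}_t$ is the sum of the squared local norms of the basis forms $dx^I$. It equals $\sigma_k(G_t)$, the $k$-th elementary symmetric function of the eigenvalues, and we call it the *$k$-form energy*. For a $d$-manifold, $\operatorname{tr}G_M^{(k)}=\binom dk$.

**Flat points.** We call $\mu$ *$d$-flat at $p$* if every sequence $r_j\to0$ has a subsequence along which $\mu(p+r_j\,\cdot)/\mu(B(p,r_j))$ converges vaguely to a positive multiple of Lebesgue measure on a $d$-dimensional linear subspace. The subspace may depend on the subsequence.

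**Gram fields of point clouds.** Let $\rho:\mathbb R^D\to[\rho_-,\rho_+]\subset(0,\infty)$ be a Hölder bandwidth function. Take the variable-bandwidth Laplacian of [1, 2] with $\alpha=0$, signed to be nonnegative. Its carré du champ on $P_n=\{p_1,\dots,p_n\}$ gives

$$G_{P_n}(p)=\frac{\sum_iK(p,p_i)(p_i-p)(p_i-p)^\top}{2\varepsilon\rho(p)^2\sum_iK(p,p_i)},\qquad K(p,y)=\exp\Big(-\frac{|y-p|^2}{4\varepsilon\rho(p)\rho(y)}\Big).$$

## 3 Converse Continuum Limits

Throughout, $\mu$ is any Borel probability measure on $\mathbb R^D$ and $1\le k\le D$.

**Theorem 1 (Energy limits).** *For $\mu$-almost every $p$, the following are equivalent.*

1. *The limit $\lim_{t\to0}\operatorname{tr}G_t^{(k)}(p)$ exists in $(0,\infty]$.*
2. *The measure $\mu$ is $d$-flat at $p$ for some integer $d\ge k$.*

*In that case $\operatorname{tr}G_t^{(l)}(p)\to\binom dl$ for every degree $l$.*

**Theorem 2 (Field limits).** *There are countably many $C^1$ submanifolds $M_i\subset\mathbb R^D$, of dimensions at least $k$, with the following property. At $\mu$-almost every $p$ where $G^{(k)}_t(p)$ converges to a nonzero matrix, there is an $i$ such that $p\in M_i$ and $G_t^{(l)}(p)\to G_{M_i}^{(l)}(p)$ for every $l$.*

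**Theorem 3 (Point clouds).** *Let $p_1,p_2,\dots$ be i.i.d. with law $\mu$, and take $\varepsilon=n^{-\vartheta}$ with $0<\vartheta<2/D$. Put $t_n=2n^{-\vartheta}\rho(p_1)^2$. Then almost surely*

$$\sup_{t_{n+1}\le t\le t_n}\big|G^{(k)}_{P_n}(p_1)-G_t^{(k)}(p_1)\big|\longrightarrow0.$$

*Hence Theorems 1 and 2 hold with the limits as $t\to0$ replaced by limits of the point cloud fields as $n\to\infty$.*

In particular, take neural $k$-forms that span all $k$-covectors at each point. Their local inner products converge exactly when $G^{(k)}_{P_n}$ does. Any nonzero limit is therefore, almost surely, the matrix of inner products of their restrictions to a manifold.

**Corollary 4.** *Suppose that, at $\mu$-almost every $p$, the $k$-form energy has a nonzero limit and $r^{-s}\mu(B(p,r))$ stays bounded away from $0$ and $\infty$ as $r\to0$. Then $s$ is an integer and $\mu$ is $s$-rectifiable.*

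*Proof (Sketch).* Tangent measures of $\mu$ solve $\sigma_k(G_t)=c$ on their supports, at all scales. We study this equation in three steps.

1. A maximum principle produces one flat tangent measure and shows that $c=\binom dk$ (Appendix A).
2. Linearizing the equation at a plane gives a problem whose only slowly growing solutions are planes (Appendix B).
3. Consequently, a solution that is nearly flat at all large scales is exactly flat (Appendix C).

The blow-ups of $\mu$ vary continuously with the scale, so they cannot leave a neighborhood of the flat measures. Appendix D completes the proofs. ∎

The use of tangent measures, the final connectedness argument and the idea of expanding Gaussian integrals at infinity are due to Preiss [7]. Dimension reduction by analyticity comes from [9]. Normalizing by an excess and picking a worst point are standard in regularity theory. The new ingredients are the maximum principle, the linearized equation and its Liouville theorem.

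## 4 Examples

**Zero limits.** Every measure on a $(k-1)$-plane has $G^{(k)}_t=0$ on its support. So a zero limit cannot imply flatness.

**Singular measures.** Preiss [7] constructed a singular measure on the line that is $1$-flat almost everywhere. So Theorem 2 cannot assert that $\mu$ has a density on the $M_i$.

**The light cone.** Surface measure on $\{x_4^2=x_1^2+x_2^2+x_3^2\}$ is $3$-uniform [15], so it has $\sigma_1(G_t)=3$ on its support. Constant energy alone therefore does not imply flatness. At the vertex, $G_t=\operatorname{diag}(\frac12,\frac12,\frac12,\frac32)$, so $\sigma_3=\frac54$ there, while $\sigma_3\to1$ at smooth points. The equations in different degrees thus have different solutions.

**Global limits.** Convergence of the *integrated* comparison matrices does not suffice. Let $\mu$ be the self-similar measure for the maps $x/2$ and $(x+2)/3$ with equal weights. Its local dimension is $s=\log4/\log6$ almost everywhere.

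On the support we have $\mu(B(p,r))\ge r/2$ for $r\le1$. Hence distinct cylinders interact only through errors smaller than any power of $t$. It follows that $\psi(\tau)=\int G_{e^{-2\tau}}\,d\mu$ satisfies

$$\psi(\tau)=\tfrac12\psi(\tau-\log2)+\tfrac12\psi(\tau-\log3)+O(e^{-|\tau|}),$$

with a continuous error. Since $\log2/\log3$ is irrational, the renewal theorem [16, Ch. 7] shows that $\psi$ converges. Averaging (1) in $\log t$ identifies the limit as $s$.

Rescaling gives the same limit on each cylinder. Therefore $\int fh\,G_t\,d\mu\to s\int fh\,d\mu$ for all continuous $f,h$, although $\mu$ is flat almost nowhere. A similar link between averaged covariance and dimension is studied in [17].

## 5 Discussion

**Takeaway.** In the weak form given by Theorem 2, the manifold hypothesis is necessary for the local continuum limit of [1]. Moreover, nondegenerate convergence in one degree implies convergence in all degrees.

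**Limitations.** The results are qualitative. They concern the untruncated Gaussian kernel, with $\alpha=0$ and a fixed bandwidth function.

**Beyond.** We do not know whether the trace can be replaced by $\operatorname{tr}(AG_t^{(k)})$ for an arbitrary positive definite $A$. Nor do we know whether non-flat measures of constant positive energy exist for $k\ge2$.

# Appendices

## A Tangent Measures and Quantization

### A.1 Tangent measures with Gaussian tails

Let $\mathcal T$ be the set of nonzero Radon measures with $Z_t(0)<\infty$ for all $t$, taken up to a positive factor and normalized by $Z_1(0)=1$. Declare $\nu^j\to\nu$ if $\phi_t\nu^j\to\phi_t\nu$ weakly for every $t\in\mathbb N$. This topology is separable and metrizable, and we fix a metric.

Write $\nu_{y,r}$ for the normalization of $\nu(y+r\,\cdot)$. Then $G^{\nu_{y,r}}_t(x)=G^\nu_{r^2t}(y+rx)$. The maps $(\nu,y,r)\mapsto\nu_{y,r}$ and $(\nu,y,t)\mapsto (Z^\nu_t(y),G^\nu_t(y))$ are continuous, and $G_t^\nu(y)$ is real analytic in $y$.

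Since $\phi_t/\phi_{2t}$ vanishes at infinity, we have a compactness criterion:

**(C)** *A sequence for which $Z_t(0)$ is bounded for each fixed $t$ has a convergent subsequence.*

By (1), a bound $\operatorname{tr}G_t(0)\le s$ on $[1,T]$ gives $Z_t(0)\le t^{s/2}$ on $[1,T]$.

Let $\operatorname{Tan}(\mu,p)$ be the set of limits in $\mathcal T$ of $\mu_{p,r_j}$ with $r_j\to0$. It is closed. The next lemma adapts Preiss's principle that tangents of tangents are tangents. We use the standard differentiation theorems for Radon measures [18, Ch. 2].

**Lemma 5.** *Let $\mu\in\mathcal T$. For $\mu$-almost every $p$:*

1. *$\inf_{t\le1}t^{-D/2}Z_t(p)>0$, and $\operatorname{Tan}(\mu,p)$ is nonempty;*
2. *if $\nu\in\operatorname{Tan}(\mu,p)$, $y\in\operatorname{supp}\nu$ and $r>0$, then $\nu_{y,r}\in\operatorname{Tan}(\mu,p)$.*

*Proof.* Almost everywhere, $\liminf_{r\to0}r^{-D}\mu(B(p,r))>0$, which gives the first bound. Thus $t^{-D}Z_t(p)\to\infty$ as $t\to0$. Let $t_j$ maximize this function on $[1/j,1]$. Then $t_j\to0$, and $Z_{st_j}(p)\le s^DZ_{t_j}(p)$ for $1\le s\le1/t_j$. Apply (C) to $\mu_{p,\sqrt{t_j}}$.

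For $O$ in a countable base of $\mathcal T$ and $m\in\mathbb N$, consider the closed set
$$E_{O,m}=\{p:\mu_{p,r}\notin O\text{ for all }r<1/m\}.$$
Discard the points of each $E_{O,m}$ that are not $\mu$-density points of it.

Suppose $\mu_{p,r_j}\to\nu$ and $\nu_{y,r}\notin\operatorname{Tan}(\mu,p)$. Then $p\in E_{O,m}$ for some $m$ and some $O\ni\nu_{y,r}$. Since $p$ is a density point and $y\in\operatorname{supp}\nu$, there are $p_j\in E_{O,m}$ with $(p_j-p)/r_j\to y$. Then $\mu_{p_j,rr_j}\to\nu_{y,r}\in O$, a contradiction. ∎

### A.2 Existence of a flat tangent

Fix $k$ and $c>0$. Call $\nu\in\mathcal T$ *balanced* if

$$\sigma_k(G^\nu_t(y))=c\qquad\text{for all }y\in\operatorname{supp}\nu\text{ and }t>0.\tag{2}$$

Balanced measures form a closed class, invariant under translations and dilations. Write $\mathcal L_V$ for Lebesgue measure on an affine plane $V$.

**Lemma 6.** *Let $\nu$ be balanced and carried by a $d$-plane $V$, with $d\ge k$ and $c\ge\binom dk$. Then $\nu\ll\mathcal L_V$. At $\nu$-almost every $y$, we have $\nu_{y,r}\to\mathcal L_{V-y}$ as $r\to0$.*

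*Proof.* For $y\in\operatorname{supp}\nu$, Maclaurin's inequality $\sigma_k(G)\le\binom dk(\operatorname{tr}G/d)^k$ gives $\operatorname{tr}G_t(y)\ge d$. By (1), $t^{-d/2}Z_t(y)$ is nondecreasing in $t$. So $\nu$ has finite upper $d$-density at every point of its support, and $\nu\ll\mathcal L_V$.

At a Lebesgue point of positive density, the blow-ups converge vaguely to Lebesgue measure. The same monotonicity and (C) give convergence in $\mathcal T$. ∎

**Proposition 7 (Quantization).** *Let $\mathcal C$ be a nonempty closed family of balanced measures. Suppose that $\nu_{y,r}\in\mathcal C$ whenever $\nu\in\mathcal C$, $y\in\operatorname{supp}\nu$ and $r>0$. Then $\mathcal C$ contains $\mathcal L_V$ for a linear subspace $V$ of some dimension $d\ge k$, and $c=\binom dk$.*

*Proof.* Choose $\nu\in\mathcal C$ whose support has an affine hull $V$ of minimal dimension $d$. Since $c>0$, we have $d\ge k$. We work inside $V$, where (1) still holds.

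**The equation holds on all of $V$.** Suppose that for some $t$ the analytic function $\sigma_k(G_t)-c$ is not identically zero. Let $m\ge1$ be its least order of vanishing on $\operatorname{supp}\nu$.

Some derivative of order $m-1$ then vanishes on the whole support and has nonzero gradient at a point of it. Near that point, the support lies in a smooth hypersurface. Lemma 5 gives a tangent measure at a nearby point of the support. This measure belongs to $\mathcal C$ and is carried by a hyperplane of $V$, contradicting minimality.

**A maximum principle.** Let $q(x)=\operatorname{dist}(x,\operatorname{supp}\nu)^2$. Then $v_t=-2t\log Z_t\to q$ locally uniformly as $t\to0$. Indeed, $Z_t\le e^{-q(1/t-1)/2}Z_1$ for $t\le1$. For the matching lower bound, use the mass of a small ball about a nearest point of the support.

If $v_t-\delta|x-x_0|^2$ has a local maximum at $x$, then $t\nabla^2\log Z_t(x)\ge-\delta I$. By (1),

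$$G_t(x)\ge(1-\delta)I.\tag{3}$$

**The support has interior.** Take a nondegenerate $d$-simplex with vertices $y_i$ in the support, and a point $x_0$ in its interior. As $|x|\to\infty$,

$$q(x)-|x-x_0|^2\le\min_i\big(|y_i-x_0|^2-2(x-x_0)\cdot(y_i-x_0)\big)\longrightarrow-\infty.$$

So for some $R$ and some $\delta\in(0,1)$, the function $q-\delta|x-x_0|^2$ is negative on $\partial B(x_0,R)$.

Suppose $q(x_0)>0$. For small $t$, the function $v_t-\delta|x-x_0|^2$ attains its maximum over this ball at an interior point $x_t$, and $q(x_t)\ge q(x_0)/2$. Since $\operatorname{tr}G_t\ge q/t$, inequality (3) gives

$$c=\sigma_k(G_t(x_t))\ge(1-\delta)^{k-1}\frac{q(x_0)}{2dt}.$$

This is impossible as $t\to0$. Hence the simplex lies in the support.

**Conclusion.** Now $q=0$ near $x_0$. For every $\delta\in(0,1)$ and all small $t$, the function $v_t-\delta|x-x_0|^2$ therefore has a local maximum near $x_0$. By (3), $c\ge(1-\delta)^k\binom dk$, so $c\ge\binom dk$. Lemma 6 puts a flat $d$-dimensional measure in $\mathcal C$, and (2) for that measure gives $c=\binom dk$. ∎

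## B A Liouville Theorem for the Linearized Equation

Let $\gamma_t$ be the density of $N(0,tI_d)$. We call a function *caloric* if it solves $2\partial_th=\Delta h$. All gradients in this appendix are in $x$.

Let $\lambda$ be a Radon measure on $\mathbb R^d\times\mathbb R^{D-d}$, with coordinates $(x,\zeta)$, whose $x$-marginal is Lebesgue measure. Define the caloric functions

$$f_t(x)=\int\zeta'\,\gamma_t(x'-x)\,d\lambda(x',\zeta'),\qquad m_t(x)=\int|\zeta'|^2\gamma_t(x'-x)\,d\lambda(x',\zeta'),$$

and put $S_t(x,\zeta)=|\zeta|^2-2\zeta\cdot f_t(x)+m_t(x)$. Fix $b\ge0$ and let $\mathcal N=1+b-t\partial_t$. Given a caloric function $h$ on $\mathbb R^d\times(1,\infty)$, set

$$E_t(x,\zeta)=t^2h_t(x)+\mathcal NS_t(x,\zeta)-bt|\nabla f_t(x)|^2.\tag{4}$$

**Proposition 8.** *Let $\Sigma\supset\operatorname{supp}\lambda$ be a closed set on which $|\zeta|\le C(1+|x|)^{5/4}$. If $E_t=0$ on $\Sigma$ for all $t>1$, then $\Sigma$ is the graph of an affine map.*

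*Proof.* The set $\Sigma$ projects onto $\mathbb R^d$. Write

$$E_t=(1+b)|\zeta|^2-2\zeta\cdot B_t(x)+C_t(x),\qquad B_t=\mathcal Nf_t,\qquad C_t=t^2h_t+\mathcal Nm_t-bt|\nabla f_t|^2.$$

We use three elementary facts.

- **(a)** We may subtract an affine function of $x$ from $\zeta$. Constants have no effect. Subtracting $Ax$ changes $S_t$ by $-2t\nabla f_t:A+t|A|^2$, which is compensated by replacing $h$ with the caloric function $h-2\partial_t\nabla f_t:A$.
- **(b)** If a scalar function $\psi(t)$ is bounded at infinity and $\mathcal N\psi$ is constant, then $\psi=\mathcal N\psi/(1+b)$. This holds because the kernel of $\mathcal N$ is spanned by $t^{1+b}$.
- **(c)** A finite-dimensional space of functions on $\Sigma$ is closed under pointwise limits.

**Step 1: linear growth.** For $|x|\le2\sqrt t$, the growth assumption gives

$$|\nabla^nf_t|\le C_nt^{5/8-n/2},\qquad |\nabla^nm_t|\le C_nt^{5/4-n/2}.$$

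The equation then gives $|t^2h_t(x)|\le C(\sqrt t+|x|)^{5/2}$. By interior estimates for the heat equation, $\nabla^2B_t$ and $\nabla^3C_t$ tend to zero locally uniformly as $t\to\infty$.

By Taylor's theorem and (c), $|\zeta|^2$ agrees on $\Sigma$ with a polynomial of degree at most two that is affine in $\zeta$. Completing the square gives $|\zeta|\le C(1+|x|)$ on $\Sigma$.

**Step 2: blow-downs.** Suppose $|\zeta|\le C(1+|x|)^a$ on $\Sigma$, where $a\in\{0,1\}$. Let $\lambda^R$ be $R^{-d}$ times the image of $\lambda$ under $(x,\zeta)\mapsto(x/R,\zeta/R^a)$, and put $h^R_t(x)=R^{4-2a}h_{R^2t}(Rx)$. The function (4) associated with this pair is

$$E^R_t(x,\zeta)=R^{-2a}E_{R^2t}(Rx,R^a\zeta).$$

The equation gives $|h_t^R(x)|\le Ct^{-2}(\sqrt t+|x|)^{2a}$ for $t>R^{-2}$. Along a sequence $R\to\infty$, therefore, $\lambda^R$ converges vaguely to a measure $\tilde\lambda$ with Lebesgue marginal, carried by $\{|\zeta|\le C|x|^a\}$. Along the same sequence, $h^R$ and $E^R$ converge in $C^\infty_{\rm loc}$ for $t>0$.

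Give $x$ weight $1$ and $\zeta$ weight $a$. Let $E^R_{t,n}$ be the part of weight $n$ in the Taylor expansion of $E^R_t$, and let $\tilde E_{t,n}$ be its limit. For fixed $(x,\zeta)\in\Sigma$,

$$0=E^R_t(x/R,\zeta/R^a)=\sum_{l\le n}R^{-l}E^R_{t,l}(x,\zeta)+O(R^{-n-1}).$$

Multiply by $R^n$ and use (c), noting that all these polynomials have degree at most two in $\zeta$. We find that

$$\tilde E_{t,n}\text{ agrees on }\Sigma\text{ with a polynomial of weight less than }n.\tag{5}$$

For $n=0$, this means that $\tilde E_{t,0}$ vanishes on $\Sigma$. Rescaling (5) and passing to the limit gives

$$\tilde E_{t,n}=0\quad\text{on }\operatorname{supp}\tilde\lambda.\tag{6}$$

In the next two steps, $f,m,h,B,C$ refer to the blow-down. Put $J(s)=\nabla f_s(0)$ and $H(s)=\nabla^2f_s(0)$. Then

$$\int\zeta x^\top\gamma_s(x)\,d\tilde\lambda=sJ(s),\qquad \int\zeta\otimes(xx^\top-sI)\,\gamma_s(x)\,d\tilde\lambda=s^2H(s).$$

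Both $J$ and $H$ are bounded at infinity. Bessel's inequality for the second Hermite polynomials gives

$$\tfrac12s^2|H(s)|^2\le m_s(0).\tag{7}$$

Equality holds only if $\zeta=\frac12H(s):(xx^\top-sI)$ for $\tilde\lambda$-almost every $(x,\zeta)$.

**Step 3: $\Sigma$ lies in a cylinder.** Take $a=1$. Integrating (6) with $n=2$ against $\gamma_s\tilde\lambda$ gives

$$(1+b)\frac{m_s(0)}s-2J(s):\mathcal NJ(t)+\tfrac12\Delta C_t(0)=0.\tag{8}$$

Thus $J'(s):\mathcal NJ(t)$ is independent of $t$. By (b), so is $J'(s):J(t)$. Differentiating at $t=s$ gives $J'=0$. Using (a), both in the original problem and in its blow-down, we may assume $J=0$.

Now (8) says that $m_s(0)=ws$ and $\Delta C_t(0)=-2(1+b)w$ for a constant $w\ge0$. The case $n=0$ gives $C_t(0)=0$, that is, $h_t(0)=-bw/t$. The heat equation yields $\Delta h_t(0)=2bw/t^2$ and $\Delta m_t(0)=2w$. By (7),

$$-2(1+b)w=\Delta C_t(0)=2bw+2(1+b)w-2bt|H(t)|^2\ge2w.$$

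Hence $w=0$, and $\tilde\lambda$ is Lebesgue measure on $\{\zeta=0\}$.

It follows from (6) that $\tilde E_{t,2}=(1+b)|\zeta|^2$. By (5), $|\zeta|^2$ is an affine function of $(x,\zeta)$ on $\Sigma$. Completing the square, we get $|\zeta-\zeta_0|^2=\ell(x)$ on $\Sigma$, with $\ell$ affine. Since $\ell\ge0$ on all of $\mathbb R^d$, it is constant.

Let $N$ be the affine hull of the $\zeta$-values of $\Sigma$. Replace $\zeta_0$ by its orthogonal projection onto $N$, and translate it to the origin. Then $N$ is a linear subspace, and $|\zeta|^2=w$ on $\Sigma$ for a new constant $w\ge0$.

**Step 4: the cylinder has radius zero.** Take a new blow-down with $a=0$. It has $m_t\equiv w$, and $f_t$ takes values in $N$.

For $n=0$, statement (5) reads $2\zeta\cdot B_t(0)=(1+b)w+C_t(0)$ on $\Sigma$. The $\zeta$-values affinely span $N$, which contains $B_t(0)$. Therefore $B_t(0)=0$ and $C_t(0)=-(1+b)w$. By (b), $f_t(0)=0$.

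For $n=1$, integrating (6) against $\gamma_s\tilde\lambda$ gives $J(s):\mathcal NJ(t)=0$. By (b), $J=0$.

For $n=2$, the same integration gives

$$2sH(s):\mathcal NH(t)=\Delta C_t(0).\tag{9}$$

Differentiate in $s$ and apply (b). We find that $(sH(s))'$ is orthogonal to every $H(t)$. It also lies in their span, so it vanishes. Thus $H(s)=Q/s$ for a constant tensor $Q$, and (9) becomes

$$\Delta C_t(0)=2(2+b)|Q|^2/t.$$

On the other hand, the value of $C_t(0)$ gives $h_t(0)=-2(1+b)w/t^2$. The heat equation gives $\Delta h_t(0)=8(1+b)w/t^3$, and hence

$$\Delta C_t(0)=\big(8(1+b)w-2b|Q|^2\big)/t.$$

Comparing the two expressions, we get $|Q|^2=2w$. This is equality in (7), so $\zeta=\frac12Q:(xx^\top-I)$ almost everywhere. Since $\zeta$ is bounded, $Q=0$. Therefore $w=0$. ∎

## C Rigidity of Nearly Flat Balanced Measures

Fix $d\ge k$ and $c=\binom dk$. Let $\theta(\nu)$ be the distance from $\nu$ to the compact set of measures $\mathcal L_V$ with $V$ a linear $d$-plane. For any affine $d$-plane $V$,

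$$\sigma_k\big(G_1^{\mathcal L_V}(y)\big)=\binom dk+\binom d{k-1}\operatorname{dist}(y,V)^2.\tag{10}$$

Together with (2), this gives the following fact.

**(H)** *If balanced measures converge to $\mathcal L_V$, then their supports converge to $V$ locally in Hausdorff distance.*

### C.1 Flatness at all centers

**Proposition 9.** *There is $\eta_0>0$ with the following property. If $\nu$ is balanced and $\theta(\nu_{y,r})\le\eta_0$ for all $y\in\operatorname{supp}\nu$ and $r\ge1$, then $\nu$ is Lebesgue measure on an affine $d$-plane.*

*Proof.* Suppose there are counterexamples $\nu=\nu^j$ with constants tending to zero. We suppress $j$. The symbol $o(1)$ refers to $j\to\infty$, and constants are independent of $j$.

By (H), the support of $\nu_{y,r}$ is $o(1)$-close to a linear $d$-plane on bounded sets, uniformly in $y\in\operatorname{supp}\nu$ and $r\ge1$. Also $\operatorname{tr}G_t(y)\le d+1$ for such $y$ and all $t\ge1$.

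**Step 1: the support is not contained in a $d$-plane.** Suppose it lies in $V$. By Lemma 6 it has positive $\mathcal L_V$-measure. By analyticity, (2) then holds on all of $V$.

Every $x\in V$ is within distance $1$ of the support. Otherwise, blowing up at a nearest point $y$, with $r=|x-y|$, would give a nearly flat measure that misses a unit ball of its plane. Consequently, on $V$, the matrix $X=G_1-I=\nabla^2Z_1/Z_1$ is uniformly $o(1)$. Moreover,

$$0=\sigma_k(I+X)-\sigma_k(I)=\operatorname{tr}(\mathsf a(x)X),\qquad \mathsf a(x)=\int_0^1\nabla\sigma_k(I+sX)\,ds=\binom{d-1}{k-1}I+o(1).$$

So $Z_1$ is a positive entire solution of a uniformly elliptic equation $\operatorname{tr}(\mathsf a\nabla^2Z_1)=0$. Such solutions are constant, by the Krylov–Safonov Harnack inequality [19, Cor. 9.25]. Gaussian convolution is injective, so $\nu=\mathcal L_V$. This contradicts the choice of $\nu$.

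**Step 2: choice of scale.** For $y\in\operatorname{supp}\nu$, define the excess

$$e(y,r)=\min_{W\ni y}\Big[\,r^{-2}\sup_{\operatorname{supp}\nu\cap B(y,r)}\operatorname{dist}(\cdot,W)^2+\operatorname*{osc}_{W\cap B(y,r)}\log Z_{r^2}\Big],$$

where $W$ ranges over affine $d$-planes. Let $W_{y,r}$ be a minimizer. Put
$$e_i=\sup\{e(y,2^l):y\in\operatorname{supp}\nu,\ l\ge i\}.$$
Then $e_0=o(1)$.

For fixed $j$, we have $\liminf_{i\to\infty}4^ie_i>0$. Otherwise, a limit of the planes $W_{y,2^i}$ would contain the support. So $e_{i+1}>e_i/5$ for some $i\ge0$.

Set $\delta=e_i$, and choose $y$ and $l\ge i+1$ with $e(y,2^l)>\delta/5$. Replace $\nu$ by $\nu_{y,2^{l-1}}$. The hypotheses persist, $0\in\operatorname{supp}\nu$, $\delta\to0$, and

$$e(0,2)>\delta/5,\qquad e(y,2^n)\le\delta\quad\text{for all }y\in\operatorname{supp}\nu,\ n\ge0.\tag{11}$$

Rotate so that $W_{0,1}=V=\mathbb R^d\times\{0\}$, and write $y=(x,z)$. Then $\nu\to\mathcal L_V$, and $\nu(B(0,r))\le Cr^{d+1}$ for $r\ge1$.

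**Step 3: heights.** For $y\in\operatorname{supp}\nu$ and $r\ge1$, the set $\operatorname{supp}\nu\cap B(y,r)$ contains $d$ points $y_i$ such that the vectors $2(y_i-y)/r$ are nearly orthonormal. Testing on these points shows that the projections onto $W_{0,2^n}$ and $W_{0,2^{n+1}}$ differ by $O(\sqrt\delta)$. Hence

$$\|\Pi_{W_{0,2^n}}-\Pi_V\|\le Cn\sqrt\delta.\tag{12}$$

It follows that $|z|\le C\sqrt\delta(1+|y|)^{5/4}$ on the support. Put $R=\delta^{-1/4}$. Then

$$|z|\le C\sqrt\delta\,(1+|x|)^{5/4}=o(1)\qquad\text{on }\operatorname{supp}\nu\cap B(0,2R).\tag{13}$$

For $y=(x,z)\in\operatorname{supp}\nu\cap B(0,R)$, the same test shows that the disc $W_{y,1}\cap B(y,1)$ also obeys (13). Its projection to $V$ contains $B(x,\frac12)$, and the support is $o(1)$-dense in it.

**Step 4: densities.** Let $\lambda^j$ be the image of $\nu|_{B(0,R)}$ under $(x,z)\mapsto(x,z/\sqrt\delta)$, and put

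$$u_t(x)=\int\gamma_t(x'-x)\,d\lambda^j(x',\zeta').$$

Multiply $\nu$ by a constant so that $u_1(0)=1$. These constants converge to a positive limit, and the $x$-marginal of $\lambda^j$ tends to Lebesgue measure.

For $|x|\le R/2$, $\sqrt\delta|\zeta|\le1$ and $t$ in a compact subset of $(0,\infty)$,

$$(2\pi t)^{-d/2}Z_t(x,\sqrt\delta\zeta)=\int\gamma_t(x'-x)\,e^{-\delta|\zeta'-\zeta|^2/2t}\,d\lambda^j+O(\delta^2).\tag{14}$$

The error is the contribution of $|y'|\ge R$. It and its derivatives are smaller than any power of $\delta$.

On the discs of Step 3 with $|y|\le R/3$, the mass bound and (13) show that (14), at $t=1$, equals $u_1(x)+O(\delta(1+|x|)^{d+4})$. Also $Z_1\le C(1+|x|)^{d+1}$ there. By (11),

$$\operatorname*{osc}_{B(x,1/2)}u_1\le C\delta(1+|x|)^{d+4}\qquad\text{whenever }(x,z)\in\operatorname{supp}\nu\cap B(0,R/3).$$

Given a target $x$ with $|x|\le R/8$, walk from the origin through points of the support. By Step 3, each step can be chosen to have projected length less than $\frac12$ and to reduce the projected distance to $x$ by at least $\frac14$, until that distance is below $\frac12$. Summing the oscillations over at most $4|x|+1$ balls gives

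$$|u_1(x)-1|\le C\delta(1+|x|)^{d+5}.\tag{15}$$

For $|x|>R/8$, inequality (15) follows from the mass bound and $\delta R^4=1$.

**Step 5: linearization.** We have $u_t-1=\gamma_{t-1}*(u_1-1)$. By (15), along a subsequence, $(u_t-1)/\delta$ converges in $C^\infty_{\rm loc}(\mathbb R^d\times(1,\infty))$ to a caloric function $g$. By (13), we may also assume that $\lambda^j\to\lambda$ vaguely, where $\lambda$ has Lebesgue $x$-marginal.

Let $\Sigma$ be the set of all limit points of sequences $y^j\in\operatorname{supp}\lambda^j$. It is closed, contains the origin and $\operatorname{supp}\lambda$, and satisfies $|\zeta|\le C(1+|x|)^{5/4}$.

The uniform polynomial bounds allow us to pass to the limit in Gaussian moments. In the notation of Appendix B, (14) gives

$$\log\big[(2\pi t)^{-d/2}Z_t(x,\sqrt\delta\zeta)\big]=\delta\Big(g_t(x)-\frac{S_t(x,\zeta)}{2t}\Big)+o(\delta).\tag{16}$$

This holds locally uniformly for $t>1$, together with derivatives in $x$ and $t$.

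Split $G=G_t(x,\sqrt\delta\zeta)$ into blocks along $V$ and $V^\perp$, indexed by $1$ and $2$. By (1) and (16),

$$G_{11}=I+O(\delta),\qquad \operatorname{tr}G=d+\delta\big(t\Delta g_t+S_t/t-\partial_tS_t\big)+o(\delta).$$

Directly from the definition of $G$,

$$G_{21}=\sqrt\delta\,\big(\nabla f_t+o(1)\big),\qquad \operatorname{tr}G_{22}=\delta S_t/t+o(\delta).$$

Now expand $\sigma_k(G)$ as the sum of its principal minors. Those with no normal index sum to $\binom dk+\binom{d-1}{k-1}\operatorname{tr}(G_{11}-I)+O(\delta^2)$. Those with one normal index sum to $\binom d{k-1}\operatorname{tr}G_{22}-\binom{d-1}{k-2}|G_{21}|^2+O(\delta^2)$. The rest are $O(\delta^2)$. Therefore

$$\sigma_k(G)-\binom dk=\binom{d-1}{k-1}\Big[\operatorname{tr}G-d+b\big(\operatorname{tr}G_{22}-|G_{21}|^2\big)\Big]+O(\delta^2),\qquad b=\frac{k-1}{d-k+1}.$$

The left side vanishes on the support. Multiply by $t/\delta$ and pass to the limit. We obtain $E_t=0$ on $\Sigma$ for $t>1$, where $E_t$ is given by (4) with $h=\Delta g$.

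**Step 6: contradiction.** By Proposition 8, $\Sigma$ is the graph of a linear map $A$. Then $S_t=|\zeta-Ax|^2+t|A|^2$, and the equation reduces to $\Delta g_t=0$. So $g$ is harmonic and independent of $t$.

Fix $n\ge1$ and insert (16) into $e(0,2^n)\le\delta$. Using (12), we obtain $\operatorname{osc}_{B(0,2^n)}g\le Cn^2$. Hence $g$ is constant.

Finally, test $e(0,2)$ with the graph of $\sqrt\delta A$. The height term is $o(\delta)$ by the definition of $\Sigma$. The oscillation term is $o(\delta)$ by (16). This contradicts (11). ∎

### C.2 Flatness at one center

Decrease $\eta_0$ so that $\theta(\nu)\le\eta_0$ implies $\operatorname{tr}G_1^\nu(0)\le d+1$.

**Theorem 10 (Gap theorem).** *There is $\eta_1\in(0,\eta_0]$ with the following property. If $\nu$ is balanced and $\theta(\nu_{0,R})\le\eta_1$ for all $R\ge1$, then $\nu$ is Lebesgue measure on an affine $d$-plane.*

*Proof.* We claim that for small $\eta_1$, every balanced $\nu$ with $\theta(\nu)\le\eta_1$ satisfies

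$$\theta(\nu_{y,r})\le\eta_0\qquad\text{for }y\in\operatorname{supp}\nu\cap B(0,1),\ 0<r\le1.$$

Applying the claim to $\nu_{0,R}$ as $R\to\infty$ verifies the hypothesis of Proposition 9, which proves the theorem.

Suppose the claim fails along a sequence $\nu^j\to\mathcal L_V$. For $y\in\operatorname{supp}\nu^j$, put

$$s_j(y)=\sup\{r\le1:\theta(\nu^j_{y,r})\ge\eta_0\},\qquad \sup\varnothing=0.$$

Let $\bar s_j$ be the supremum of $s_j$ over $\operatorname{supp}\nu^j\cap B(0,2)$. By (H) and continuity, $\bar s_j\to0$. Set $K_j=1/(4\bar s_j)$.

Start at a point $y\in B(0,1)$ with $s_j(y)>0$. Whenever a support point $y'$ satisfies $|y'-y|\le K_js_j(y)$ and $s_j(y')>2s_j(y)$, move to $y'$. The total displacement is at most $2K_j\bar s_j=\frac12$. So the process stays in $B(0,\frac32)$ and stops at some point $y_j$.

Put $r_j=s_j(y_j)$. Then $\theta(\nu^j_{y_j,r_j})=\eta_0$, and $\theta(\nu^j_{y_j,r})\le\eta_0$ for $r_j\le r\le1$. By (C), a subsequence of $\nu^j_{y_j,r_j}$ converges to a balanced measure $\tilde\nu$ with $\theta(\tilde\nu)=\eta_0$ and $\sigma_k(G^{\tilde\nu}_1(0))=c$.

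Since $K_j\to\infty$, the stopping rule gives $\theta(\tilde\nu_{y,r})\le\eta_0$ for all $y\in\operatorname{supp}\tilde\nu$ and $r\ge2$. Proposition 9, applied to $\tilde\nu_{0,2}$, shows that $\tilde\nu$ is Lebesgue measure on a $d$-plane. By (10), this plane contains the origin. So $\theta(\tilde\nu)=0$, a contradiction. ∎

## D Proofs of the Continuum Limits

### D.1 Energy limits

*Proof of Theorem 1.* Suppose $\mu$ is $d$-flat at $p$. Then $\mu(B(p,2r))/\mu(B(p,r))\to2^d$. Since $\mu$ is finite, this ratio is bounded over all $r>0$. By (C), the vague convergence of blow-ups improves to convergence in $\mathcal T$. So all limit points of $G_t(p)$ are orthogonal projections of rank $d$, and $\sigma_l(G_t(p))\to\binom dl$ for every $l$.

Conversely, let $p$ satisfy Lemma 5, and suppose $\sigma_k(G_t(p))\to c\in(0,\infty]$. Every $\nu\in\operatorname{Tan}(\mu,p)$ has $\sigma_k(G_1^\nu(0))=c$. Since a tangent measure exists, $c$ is finite. By the second part of Lemma 5, all tangent measures are balanced.

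Proposition 7 now gives $c=\binom dk$ for some $d\ge k$. It also gives radii $R_j\to0$ with $\mu_{p,R_j}\to\mathcal L_V$, where $\dim V=d$.

Suppose $\limsup_{r\to0}\theta(\mu_{p,r})>\eta$ for some $\eta\in(0,\eta_1]$. For large $j$, let $r_j$ be the largest $r<R_j$ with $\theta(\mu_{p,r})=\eta$. Then $R_j/r_j\to\infty$, because $\mathcal L_V$ is dilation invariant. Moreover, $\theta(\mu_{p,r})\le\eta$ on $[r_j,R_j]$.

By (C), a subsequence of $\mu_{p,r_j}$ converges to a tangent measure $\nu$ with $\theta(\nu)=\eta$ and $\theta(\nu_{0,R})\le\eta$ for all $R\ge1$. By Theorem 10 and (10), $\nu$ is Lebesgue measure on a linear $d$-plane. This contradicts $\theta(\nu)=\eta$.

Hence $\theta(\mu_{p,r})\to0$, and $\mu$ is $d$-flat at $p$. ∎

*Proof of Corollary 4.* At almost every point, the doubling ratio tends to $2^d$ for some integer $d$. The density bounds force $d=s$. The Marstrand–Mattila criterion [8, Ch. 5] states that a measure with positive lower and finite upper $d$-density, whose tangent measures are $d$-flat almost everywhere, is $d$-rectifiable. ∎

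### D.2 Field limits

*Proof of Theorem 2.* Let $A$ be the set where $G_t^{(k)}$ has a nonzero limit. The limit is positive semidefinite, so its trace is positive.

By the preceding proof, at almost every $p\in A$ the blow-ups $\mu_{p,r}$ approach the flat measures of some dimension $d\ge k$. For each limiting plane $V$, the limit of $G_t^{(k)}(p)$ is the projection onto $\Lambda^kV$. Since $d\ge k$, this determines $V=V(p)$. Therefore $\mu_{p,r}\to\mathcal L_{V(p)}$ and $G_t(p)\to\Pi_{V(p)}$.

By the theorems of Lusin and Egorov, almost all of $A$ is covered by countably many compact sets $K$ on which $d$ is constant, $V$ is continuous and the convergence of $\mu_{p,r}$ is uniform.

Suppose $p_j\ne p_j'$ in $K$ both tend to $p$. Put $r_j=|p_j'-p_j|$, and suppose $(p_j'-p_j)/r_j\to v$. Both $\mu_{p_j,r_j}$ and $\mu_{p_j',r_j}$ tend to $\mathcal L_{V(p)}$. So this measure is invariant under translation by $v$, and $v\in V(p)$. By compactness,

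$$\operatorname{dist}(p'-p,V(p))=o(|p'-p|)\qquad\text{uniformly for }p,p'\in K.$$

Thus $K$ is locally a graph whose values and slopes $V(p)$ satisfy the hypotheses of Whitney's $C^1$ extension theorem. It is therefore covered by finitely many $C^1$ graphs with tangent planes $V(p)$ at the points of $K$. ∎

### D.3 Point clouds

*Proof of Theorem 3.* Condition on $p_1=p$, where $p$ satisfies Lemma 5. Then $Z:=Z_{t_n}(p)\ge c\,n^{-\vartheta D/2}$. All estimates below are uniform in $t\in[t_{n+1},t_n]$, and $\kappa>0$ is a sufficiently small constant.

Consider the ball $|y-p|^2\le t_n\log^2n$. Outside it, both $K(p,y)$ and $\phi_t(y-p)$ are smaller than any power of $n$, even after multiplication by $1+|y-p|^2/t_n$. In particular, $|G_t(p)|=O(\log^2n)$. Inside the ball, the Hölder continuity of $\rho$ and the estimate $t/t_n=1+O(1/n)$ give

$$K(p,y)=\phi_t(y-p)\big(1+O(n^{-2\kappa})\big).$$

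For $i\ge2$, the variables $K(p,p_i)$ and $K(p,p_i)(p_i-p)(p_i-p)^\top/t_n$ are uniformly bounded. Their absolute values have mean $O(Z\log^2n)$. By Bernstein's inequality, their averages deviate from their means by more than $n^{-\kappa}Z$ with probability at most

$$C\exp\big(-c\,n^{1-2\kappa}Z/\log^2n\big).$$

This is summable when $2\kappa<1-\vartheta D/2$. The term $i=1$ contributes at most $1/n=O(n^{-\kappa}Z)$.

By the Borel–Cantelli lemma, almost surely $G_{P_n}(p)=G_t(p)+O(n^{-\kappa}\log^2n)$. The $k\times k$ minors therefore differ by $O(n^{-\kappa}\log^{2k}n)$, which tends to zero. ∎
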